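\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Fs}{\mathcal{F}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{Tr}

\title{Learning Linear-Quadratic Mean-Field Type Games:\\
Optimal Horizon Dependence without Dominance or Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zaman, Koppel, Lauri\`ere and Ba\c{s}ar showed that competing teams can independently learn the Nash equilibrium (NE) of a general-sum linear-quadratic mean-field type game, under invertibility and diagonal dominance conditions. Their error bound can grow exponentially with the horizon $T$. We remove both conditions and assume only that some feedback NE exists. We give a model-based method with which teams that observe the state, and know only their own costs, learn an $\epsilon$-NE from $\tilde\Os(T^2/\epsilon)$ transitions. The hidden factor is polynomial in the dimensions, the number of teams, and a bound on the coefficients and on the cost-to-go and state energy of one equilibrium. No condition number of a stage game appears. The rate is optimal in $T$ and $\epsilon$ up to logarithms, even for a centralized learner. Under invertibility the feedback gains converge as well. Two further lower bounds explain the form of the result. Recovering the gains can require exponentially many samples in $T$ even under diagonal dominance, and without invertibility it is NP-hard to compute an approximate NE even for $T=3$.
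\end{abstract}

\section{Introduction}

Many multi-agent reinforcement learning (RL) problems involve a few large teams, whose members share an objective that conflicts with those of the other teams. With linear dynamics and quadratic costs (LQ), the large-team limit is a General-Sum Mean-Field Type Game (GS-MFTG). Zaman, Koppel, Lauri\`ere and Ba\c{s}ar \cite{zaman} proposed the Multi-player Receding-horizon Natural Policy Gradient (MRNPG) algorithm for this game. Their main theorem \cite[Theorem 4.6]{zaman} states that it approximates the equilibrium gains. We address two restrictions of that theorem.

\textbf{The structural conditions} are that each stage game has an invertible matrix of first-order conditions, and that control costs dominate the interaction between teams. The first excludes games with several feedback equilibria. The second excludes strong coupling.

\textbf{The dependence on the horizon} is exponential. The analysis follows the coupled Riccati recursion backwards and loses a constant factor at each stage. We will see that this recursion can really be unstable, so the loss cannot be avoided if accuracy means distance to the exact gains. A team, however, cares about how much it could save by deviating. This suggests the following question.

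\begin{center}
\textit{Can independent teams learn an approximate Nash equilibrium whenever an exact one exists,\\ from a number of samples that is polynomial in the horizon?}
\end{center}

They can. Our \textbf{main contributions} are the following.
\begin{itemize}
\item We give a Look-Ahead Natural Policy Gradient (LANPG) algorithm. In every game that has a feedback NE, it returns an $\epsilon$-NE from $\tilde\Os(T^2/\epsilon)$ transitions (Theorem \ref{thm:main}). The remaining factor is polynomial in the dimensions, the number of teams and the size parameter $\kappa$ of Assumption \ref{asm}. For finite teams of equal size there is no additional mean-field error (Corollary \ref{cor:mf}).
\item If the stage games are invertible, we also recover the conclusion of \cite[Theorem 4.6]{zaman} without diagonal dominance. For a fixed game, gain accuracy $\zeta$ with confidence $1-\delta$ costs $\Os(\zeta^{-2}\log(2/\delta))$ samples and arithmetic operations (Theorem \ref{thm:pass}). The sample-path analysis in \cite{zaman} uses batches of order $\zeta^{-4}\delta^{-1}$.
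\item We prove three lower bounds (Theorem \ref{thm:lower}). The rate $T^2/\epsilon$ cannot be improved. Learning the gains needs $e^{\Omega(T)}$ samples in a family of diagonally dominant games with $\kappa=5$. Finally, the running time in Theorem \ref{thm:main}, which is quasi-polynomial in $T/\epsilon$ when the other parameters are fixed, cannot be made polynomial in all parameters unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{itemize}

\textbf{LANPG Illustration.} MRNPG fixes the policies at stage $t$ before it looks at earlier stages. A small error, or a wrong choice among several stage equilibria, may then leave an earlier stage with no equilibrium of moderate size. LANPG postpones these choices. On stable policy profiles, a team's natural gradient at stage $t$ is essentially determined by the next $h=\Os(\log(T/\epsilon))$ stages, and it is affine in the team's cost weights on those stages. Each team therefore plays its own gradient, evaluated at $\Os(h)$ test profiles per stage. From the resulting states, every team can predict the effect of these gradients at \emph{all} stable profiles. The teams select a profile at which the predicted effects are small, and each takes one private gradient step from it.

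\textbf{Related Work.} Policy gradient converges for the LQ regulator \cite{fazel}, but can fail in general-sum LQ games \cite{mazumdar}; see \cite{thommes} for a recent local theory. Positive results assume enough system noise \cite{hambly} or an approximate potential structure \cite{plank}. Chu, Gao and Zhang \cite{chu} study infinite-horizon players who, like ours, see the common state and know their own costs. Their learners need no common schedule, but they assume that the best-response map contracts towards the equilibrium. Perturbation bounds for finite-horizon games are derived by backward induction in \cite{ren}, and the coupled Riccati recursion is studied as a dynamical system in \cite{salizzoni}. We know of no earlier sample bound for general-sum LQ games that is polynomial in the horizon and allows singular stage games.

We borrow several tools. The cost difference identity is as in \cite{fazel}, and the quadratic dependence of suboptimality on model error is known for one player \cite{mania}. Linearity of the equilibrium conditions in the cost weights is used in inverse game theory \cite{inverse}. Our test profiles form a barycentric spanner \cite{awerbuch}. Dynamic programming over discretized strategies was used for graphical games in \cite{kearns}. The exact splitting of a finite population into mean and deviations appears, for one team, in \cite{arabneydi}.

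\textbf{The work of \cite{zaman}} is the closest to ours. As there, the teams follow a common schedule, the state can be reset at a chosen stage, and no team sees another's inputs or costs. The use of data differs. MRNPG needs the state to execute its policies, but updates them from cost values alone. Our teams regress on the observed transitions, and in LANPG they learn about each other's gradients in this way. Thus our results concern new algorithms. We make no claim about MRNPG itself, or about learning from cost values alone.

\noindent\textbf{Notation:} We write $[N]=\{1,\dots,N\}$ and $\|x\|_Q^2=x^\top Qx$. Unmarked norms are Euclidean or spectral, and $\mathbf e_a$ is a unit coordinate vector. With the parameters of Section \ref{sec:setup}, put $\Lambda=\kappa Ndp\ge2$. We write $a\lesssim b$ if $a\le\Lambda^cb$ for an absolute constant $c$, and $\Os_*(b)$ for a matrix of norm $\lesssim b$. These symbols never hide a dependence on $T$.

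\section{Setup \& Equilibrium Characterization}\label{sec:setup}

\textbf{The GS-MFTG.} We use the model of \cite{zaman}, without its block restrictions on the matrices. There are $N$ teams, with joint state $x_t\in\RR^d$ and inputs $u^i_t\in\RR^p$. The dynamics and the cost of team $i$ are
\begin{align*}
&x_{t+1}=A_tx_t+\bar A_t\bar x_t+\sum_{i=1}^N(B^i_tu^i_t+\bar B^i_t\bar u^i_t)+\omega_{t+1}+\omega^0_{t+1},\qquad x_0=\omega_0+\omega_0^0,\\
&\EE\Big[\sum_{t=0}^T\big(\|x_t-\bar x_t\|^2_{Q^i_t}+\|\bar x_t\|^2_{\bar Q^i_t}\big)+\sum_{t=0}^{T-1}\big(\|u^i_t-\bar u^i_t\|^2_{R^i_t}+\|\bar u^i_t\|^2_{\bar R^i_t}\big)\Big].
\end{align*}
Here $Q^i_t,\bar Q^i_t\succeq0$ and $R^i_t,\bar R^i_t\succ0$. The noises $\omega_t\sim\Ns(0,\Sigma^1)$ and $\omega^0_t\sim\Ns(0,\Sigma^0)$ are all independent, and $\bar x_t,\bar u^i_t$ are conditional means given the common noise $\omega^0$. In the game with $M$ agents per team there are $M$ copies of the joint state, with independent copies of $\omega$. The means are then empirical, and costs are averaged over the copies.

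\textbf{Decomposition.} For any inputs, and for finite or infinite $M$, the deviation $x_t-\bar x_t$ has coefficients $(A_t,B^i_t)$, inputs $u^i_t-\bar u^i_t$ and noise covariance $(1-1/M)\Sigma^1$. The mean $\bar x_t$ has coefficients $(A_t+\bar A_t,B^i_t+\bar B^i_t)$, inputs $\bar u^i_t$ and noise covariance $\Sigma^0+\Sigma^1/M$. The costs split in the same way. In each component a team can rescale its own input so that its control weight is the identity. Reusing symbols, both components take the form
\begin{equation}\label{eq:game}
x_{t+1}=A_tx_t+\sum_iB^i_tu^i_t+w_{t+1},\qquad
J^i=\EE\Big[\sum_{t=0}^T\|x_t\|^2_{Q^i_t}+\sum_{t=0}^{T-1}\|u^i_t\|^2\Big],
\end{equation}
where $x_0=w_0$ and each $w_t\sim\Ns(0,\Sigma)$ is independent of the past. We work with \eqref{eq:game} and return to the teams in Corollary \ref{cor:mf}.

\begin{definition}
A profile $K=(K^i_t)$ prescribes $u^i_t=-K^i_tx_t$. Its Nash gap is
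\[
\Gap(K)=\max_{i\in[N]}\Big(J^i(K)-\inf_{u^i}J^i(u^i,K^{-i})\Big),
\]
where the infimum is over all square-integrable nonanticipating controls, which may be nonlinear, randomized and history dependent. The profile is an $\epsilon$-NE if $\Gap(K)\le\epsilon$.
\end{definition}

\textbf{Characterization of Nash Equilibria.} A \emph{plan} $(L,K)$ is a profile together with matrices $L_0,\dots,L_{T-1}\in\RR^{d\times d}$, which serve as forecasts of the closed loop. Its value matrices $P^i_t=P^i_t(L,K)$ and state energy matrices $W_t=W_t(L)$ are given by
\begin{align}
P^i_t&=Q^i_t+(K^i_t)^\top K^i_t+L_t^\top P^i_{t+1}L_t,& P^i_T&=Q^i_T,\label{eq:P}\\
W_t&=I+L_t^\top W_{t+1}L_t,& W_T&=I.\nonumber
\end{align}
Put $\Psi_{s,t}=L_{s-1}\cdots L_t$ and $\Psi_{t,t}=I$, so that $W_t=\sum_{s=t}^T\Psi_{s,t}^\top\Psi_{s,t}$. We call $L$ \emph{$\lambda$-stable} if $W_t\preceq\lambda I$ for all $t$.

By dynamic programming \cite[Chapter 6]{basar}, a profile $K^*$ is a feedback NE exactly when
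\begin{equation}\label{eq:NE}
K^{i*}_t=(B^i_t)^\top P^{i*}_{t+1}L^*_t\quad\text{for all }i,t,
\qquad\text{where } L^*_t=A_t-\sum_jB^j_tK^{j*}_t
\end{equation}
and $P^{i*}_t=P^i_t(L^*,K^*)$. At stage $t$ this is a linear system for the gains, with block matrix
\[
\Phi_t=I+\big[(B^i_t)^\top P^{i*}_{t+1}B^j_t\big]_{i,j\in[N]}.
\]
In \cite{zaman}, every $\Phi_t$ is assumed invertible, which makes $K^*$ unique. The diagonal dominance condition assumed there reads, for identity control weights and agent state dimension $m$,
\begin{equation}\label{eq:DD}
\sqrt{2m(N-1)}\;\max_j\|B^j_t\|^2\,\|P^{i*}_{t+1}\|\le1 .
\end{equation}
We replace both conditions by the following one.

\begin{assumption}[Existence]\label{asm}
The game has a feedback NE $K^*$. The teams know a number $\kappa\ge2$ that bounds $\|A_t\|$, $\|B^i_t\|$, $\|Q^i_t\|$, $\|\Sigma\|$, $\|P^{i*}_t\|$ and $\|W_t(L^*)\|$ for all $i,t$.
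\end{assumption}

Every game with a feedback NE has such a $\kappa$. If there are several equilibria, only one has to obey the bound. If $\sum_iQ^i_t\succeq qI$ for all $t$, then $W_t(L^*)\preceq q^{-1}\sum_iP^{i*}_t$, so the last bound is controlled by the others. This happens, for instance, when each team puts a positive definite weight on its own state.

\textbf{Sampling Model.} In one \emph{sample}, the state at a scheduled stage $t$ is drawn from $\Ns(0,I)$, each team applies a gain $D^i$ with $\|D^i\|\le1$, and all teams observe $x_t$ and $x_{t+1}$. Bounds of this kind are needed for a meaningful count, since arbitrarily large signals would make the noise negligible. With $M\ge2$ agents per team, the mean and the deviation of one agent provide samples of the two components.

The teams share $N,d,p,T,\kappa$ and the accuracy parameters. They do not know the dynamics and have no communication channel. Each knows its own cost weights, which it could also recover from its realized stage costs by solving linear equations.

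\section{Look-Ahead NPG (LANPG)}\label{sec:alg}

Fix $\epsilon,\delta\in(0,1)$. With absolute constants $c_1$ and $c_2$, chosen sufficiently large in that order, set
\begin{equation}\label{eq:par}
\rho=\Lambda^{-c_1},\qquad \tau=\Lambda^{-c_2}\sqrt{\epsilon/T},\qquad h=1+\lceil2\kappa\log(1/\tau)\rceil,\qquad\nu=\tau/h.
\end{equation}

\textbf{Measurements.} A \emph{trial} consists of $n$ samples with the same stage and gains. Least squares on these samples gives an estimate of $A_t-\sum_iB^i_tD^i$, which is the same for all teams.

\begin{lemma}\label{lem:trial}
Suppose that at most $n_{\rm tr}$ trials are run, $\nu\le1$, and $n=\lceil24\kappa(d+\log(2n_{\rm tr}/\delta))/\nu^2\rceil$. With probability at least $1-\delta$, every estimate has error at most $\nu$.
\end{lemma}

The proof is in Appendix \ref{app:basic}. We call this event the \emph{good event}. A trial with zero gains gives $\hat A_t$. To \emph{measure} gains $(D^i)$, the teams run a trial and subtract its estimate from $\hat A_t$. On the good event the result is within $2\nu$ of $\sum_iB^i_tD^i$. Column $a$ of $\hat B^i_t$ is defined as the first column of the measurement in which team $i$ alone acts, with gain $\mathbf e_a\mathbf e_1^\top$. Thus
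\begin{equation}\label{eq:id}
\|\hat A_t-A_t\|\le\nu,\qquad\|\hat B^i_t-B^i_t\|\le2\sqrt p\,\nu .
\end{equation}

\textbf{Look-Ahead Mechanism.} Let $\Gs$ be the finite set of $N$-tuples of $d\times d$ matrices with entries in $\tau\mathbb Z\cap[-\kappa^2,\kappa^2]$. Guided by \eqref{eq:NE}, we associate with $X_t=(X^i_t)_i\in\Gs$ the matrices
\begin{equation}\label{eq:cand}
K^i_t=(\hat B^i_t)^\top X^i_t,\qquad L_t=\hat A_t-\sum_i\hat B^i_tK^i_t .
\end{equation}
Put $t^+=\min(t+h,T)$. A \emph{window} at stage $t$ is a tuple $Z=(X_t,\dots,X_{t^+-1})$. It is \emph{admissible} if
\begin{equation}\label{eq:adm}
\|\Psi_{s,r}\|^2\le2\kappa\,e^{-(s-r)/(2\kappa)}\qquad\text{for }t\le r\le s\le t^+ .
\end{equation}
Let $\Ws_t$ be the set of admissible windows. A sequence $(X_0,\dots,X_{T-1})$ is admissible if all its windows are.

For $Z\in\Ws_t$, let $\tilde P^i_{t+1}(Z)$ be obtained by running \eqref{eq:P} backwards from the terminal value $Q^i_{t^+}$ at time $t^+$. Team $i$'s look-ahead natural gradient (up to the usual factor $2$) and its \emph{footprint} on the state are
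\[
\tilde E^i_t(Z)=K^i_t-(\hat B^i_t)^\top\tilde P^i_{t+1}(Z)L_t,\qquad Y^i_t(Z)=\hat B^i_t\tilde E^i_t(Z).
\]
Only team $i$ can compute them. However, \eqref{eq:P} is affine in the state weights, so
\begin{equation}\label{eq:lin}
[Y^i_t(Z)]_{ab}=\big\langle\phi^i_t(Z,a,b),\,(1,Q^i_{t+1},\dots,Q^i_{t^+})\big\rangle
\end{equation}
for a feature vector $\phi^i_t(Z,a,b)$ of dimension at most $hd^2+1$ that every team can compute.

For fixed $i,t$, choose among the finitely many vectors $\phi^i_t(Z,a,b)$, with $Z\in\Ws_t$ and $a,b\in[d]$, a basis of their span that has maximal volume. Call its indices $(Z_k,a_k,b_k)$ the \emph{tests}. By Cramer's rule and maximality,
\begin{equation}\label{eq:span}
\phi^i_t(Z,a,b)=\sum_k\mu_k(Z,a,b)\,\phi^i_t(Z_k,a_k,b_k),\qquad|\mu_k(Z,a,b)|\le1 .
\end{equation}

\textbf{LANPG Algorithm Construction.} Algorithm \ref{alg:main} uses at most $n_{\rm tr}=T(1+Np+N(hd^2+1))$ trials, each of the length given in Lemma \ref{lem:trial}. All ties are broken lexicographically, so the teams make the same selections.

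\begin{algorithm}[h]
\caption{LANPG}\label{alg:main}
\begin{algorithmic}[1]
\STATE Estimate $\hat A_t$ and $\hat B^i_t$ for all $i,t$.
\FOR{$t=T-1,\dots,0$ and $i\in[N]$}
\STATE For each test $k$, measure the gain $\rho\tilde E^i_t(Z_k)$, applied by team $i$ alone. Let $y_k$ be entry $(a_k,b_k)$ of the result, divided by $\rho$.
\STATE Every team sets $[\hat Y^i_t(Z)]_{ab}=\sum_k\mu_k(Z,a,b)\,y_k$ for $Z\in\Ws_t$.
\ENDFOR
\STATE Every team finds the admissible sequence, with windows $\hat Z_t$, that minimizes $\max_{i,t}\|\hat Y^i_t(\hat Z_t)\|_F$. Let $(L,K)$ be its plan \eqref{eq:cand}.
\STATE \textbf{Natural gradient step:} team $i$ outputs $\hat K^i_t=K^i_t-\tilde E^i_t(\hat Z_t)$ for all $t$.
\end{algorithmic}
\end{algorithm}

The minimization is carried out by the backward recursion
\begin{equation}\label{eq:DP}
V_t(Z)=\max\Big\{\max_i\|\hat Y^i_t(Z)\|_F,\ \min_{Z'}V_{t+1}(Z')\Big\}.
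\end{equation}
Here $Z'$ ranges over the windows in $\Ws_{t+1}$ that agree with $Z$ on common stages, $\min\emptyset=\infty$, and $V_T=0$ on the empty window. If a gain to be measured has norm above one, or a step is undefined, zero gains are used instead. We will show that neither happens on the good event.

\section{Achieving Nash Equilibrium}\label{sec:main}

The analysis avoids the Riccati recursion. It uses only the linear recursion \eqref{eq:P}, whose sensitivity along a stable plan does not depend on $T$. We begin with this standard Lyapunov estimate.

\begin{lemma}\label{lem:stab}
Let $(L,K)$ be a plan in which $L$ is $\lambda$-stable.
\begin{enumerate}
\item[(a)] We have $\|\Psi_{s,t}\|^2\le\lambda e^{-(s-t)/\lambda}$ and $\|P^i_t(L,K)\|\le\lambda(\kappa+\max_s\|K^i_s\|^2)$.
\item[(b)] If $\|L'_t-L_t\|\le\eta\le1/(6\lambda^{3/2})$ for all $t$, then $L'$ is $2\lambda$-stable. If also $\|(K'^i_t)^\top K'^i_t-(K^i_t)^\top K^i_t\|\le\eta$ for all $t$, then
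\[
\|P^i_t(L',K')-P^i_t(L,K)\|\le2\lambda\eta\big(1+3\sqrt\lambda\,\max_s\|P^i_s(L,K)\|\big).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:basic}. Call a plan \emph{$\eta$-consistent} if, for all $i,t$,
\begin{equation}\label{eq:cons}
\Big\|L_t-A_t+\sum_jB^j_tK^j_t\Big\|\le\eta,\qquad
\big\|K^i_t-(B^i_t)^\top P^i_{t+1}(L,K)L_t\big\|\le\eta .
\end{equation}
A stable consistent plan may be far from every exact equilibrium. Its Nash gap is nevertheless small.

\begin{lemma}[Nash certificate]\label{lem:cert}
For every $c$ there is $c'$ with the following property. Let $(L,K)$ be $\eta$-consistent with $\eta\le\Lambda^{-c'}$, let $L$ be $\Lambda^c$-stable, and let all $\|K^i_t\|\le\Lambda^c$. Then
\[
\Gap(K)\le\Lambda^{c'}T\eta^2
\]
for every noise covariance of norm at most $\kappa$. If all $\Phi_t$ are invertible, then also $\max_{i,t}\|K^i_t-K^{i*}_t\|\le C\eta$, where $C$ depends only on the game, $\kappa$ and $c$.
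\end{lemma}

The proof is in Appendix \ref{app:cert}. It needs no lower bound on the state weights or on the noise. We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{asm}, with probability at least $1-\delta$, Algorithm \ref{alg:main} returns an $\epsilon$-NE $\hat K$. For an absolute constant $c$, it uses at most
\[
(\kappa Ndp)^c\;\frac{T^2}{\epsilon}\;\log^4\frac{2T}{\epsilon\delta}
\]
samples and $\exp(\Lambda^c\log^3(2T/\epsilon))\log(2/\delta)$ arithmetic operations. If all $\Phi_t$ are invertible, then on the same event $\max_{i,t}\|\hat K^i_t-K^{i*}_t\|\le C\sqrt\epsilon$, where $C$ depends only on the game and $\kappa$.
\end{theorem}

\begin{corollary}\label{cor:mf}
Suppose both components of the GS-MFTG satisfy Assumption \ref{asm}, and $\|\Sigma^0\|+\|\Sigma^1\|\le\kappa$. Run Algorithm \ref{alg:main} on each, and let $K,\bar K$ be the outputs in the original input coordinates. With probability at least $1-2\delta$, the policies
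$u^i_t=-K^i_t(x_t-\bar x_t)-\bar K^i_t\bar x_t$
form a $2\epsilon$-NE of the GS-MFTG and, for every $M$, of the game with $M$ agents per team.
\end{corollary}

Both are proved in Appendix \ref{app:main}. For teams of equal size, the corollary removes the $\Os(T/M)$ term of \cite[Theorem 2.2]{zaman}.

\textbf{A Single Backward Pass.} When the stage games are invertible and $\epsilon$ is small, no search is needed. By \eqref{eq:NE}, each team's gain is determined by the common matrix $L_t^*$, which solves $(I+\sum_iB^i_t(B^i_t)^\top P^{i*}_{t+1})L^*_t=A_t$. This is the replacement-function idea from aggregative games \cite{cornes}. The sum in this equation can be estimated by one joint measurement, which gives Algorithm \ref{alg:pass}.

\begin{algorithm}[h]
\caption{Single pass, with $\rho,\tau$ as in \eqref{eq:par}, $\nu=\tau$ and $n_{\rm tr}=T(2+Np)$}\label{alg:pass}
\begin{algorithmic}[1]
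\STATE Estimate $\hat A_t$ and $\hat B^i_t$ for all $i,t$. Team $i$ sets $P^i_T=Q^i_T$.
\FOR{$t=T-1,\dots,0$}
\STATE Team $i$ computes $F^i_t=(\hat B^i_t)^\top P^i_{t+1}$.
\STATE Measure the gains $(\rho F^i_t)_{i\in[N]}$, applied together. Divide the result by $\rho$ to get $\hat G_t$.
\STATE Team $i$ sets $L_t=(I+\hat G_t)^{-1}\hat A_t$ and $K^i_t=F^i_tL_t$, and computes $P^i_t$ from \eqref{eq:P}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call the game \emph{$\eta_0$-regular} if, for each $0\le t\le T$, every plan on stages $t,\dots,T-1$ that is $\eta_0$-consistent on those stages satisfies
\begin{equation}\label{eq:reg}
\|W_t\|\le\kappa,\qquad\max_i\|P^i_t\|\le\kappa,\qquad
\Big\|\Big(I+\sum_iB^i_{t-1}(B^i_{t-1})^\top P^i_t\Big)^{-1}\Big\|\le\kappa ,
\end{equation}
where the last condition is omitted for $t=0$.

\begin{theorem}\label{thm:pass}
Let Assumption \ref{asm} hold and let all $\Phi_t$ be invertible. If $\kappa$ is large enough that \eqref{eq:reg} holds strictly at $(L^*,K^*)$, then the game is $\eta_0$-regular for some $\eta_0>0$. If the game is $\eta_0$-regular and $\epsilon\le T\eta_0^2$, then with probability at least $1-\delta$ Algorithm \ref{alg:pass} returns an $\epsilon$-NE $K$ with $\max_{i,t}\|K^i_t-K^{i*}_t\|\le C\sqrt\epsilon$. It uses at most $\Lambda^cT^2\epsilon^{-1}\log(2T/\delta)$ samples and arithmetic operations. Here $c$ is absolute, and $C$ depends only on the game and $\kappa$.
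\end{theorem}

The proof is in Appendix \ref{app:pass}. The threshold $\eta_0$ may be very small when $T$ is large. Theorem \ref{thm:main} has no such threshold.

\section{Lower Bounds}\label{sec:lower}

For the statistical bounds we allow a much stronger learner. It is centralized and knows everything except the matrices $A_t$. It makes finitely many adaptive queries, in each of which it chooses a stage, a state $x$ and arbitrary inputs, and sees the next state. It has \emph{budget} $n$ on a family of games if $\EE\sum\|x\|^2\le n$ in each of them, where the sum is over all queries. For $d=1$, one of our samples uses one unit of budget. Rollouts and their realized costs can also be generated from such queries.

\begin{theorem}\label{thm:lower}
The following hold for games of the form \eqref{eq:game} under Assumption \ref{asm}.
\begin{enumerate}
\item[(a)] Let $T$ be even and $\epsilon\le T/32$. There is a family with $N=d=p=1$ and $\kappa=2$ on which returning an $\epsilon$-NE with probability at least $3/4$ requires budget $n\ge T^2/(1024\epsilon)$.
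\item[(b)] Let $T\ge2$ and $\zeta\le1/50$. There are two games with $N=2$, $d=p=1$ and $\kappa=5$, which have invertible $\Phi_t$ and satisfy \eqref{eq:DD}, on which estimating the equilibrium gains within $\zeta$ with probability at least $3/4$ requires budget $n\ge(10/9)^{2T-4}/(100\zeta^2)$.
\item[(c)] It is NP-hard to compute a profile with $\Gap(K)\le10^{-4}$, even if the model is given, $T=3$, $p=1$, and $\kappa$ is polynomial in $N$ and $d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. The games in (b) have $\Lambda=10$, so Theorem \ref{thm:main} finds an $\epsilon$-NE of either one from $\tilde\Os(T^2/\epsilon)$ samples. Hence, under the conditions of \cite{zaman}, finding an approximate equilibrium can be exponentially cheaper than approximating the exact one.

\section{Conclusion}

The existence of one feedback equilibrium of bounded size is enough for independent teams to learn an $\epsilon$-NE of an LQ GS-MFTG, and the optimal number of transitions is $T^2/\epsilon$ up to logarithms. We have not optimized the polynomial in $\kappa,N,d,p$, and $\kappa$ is itself large when every equilibrium is costly or unstable. Our methods use resets, a common schedule and state observations. We do not know whether the same rate is attainable from cost values alone.

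\appendix
\section{Proofs of Lemmas \ref{lem:trial} and \ref{lem:stab}}\label{app:basic}

\textbf{[Accuracy of trials]} Let $U\in\RR^{n\times d}$ have the reset states as its rows. Given $U$ and all earlier trials, the least squares error has the law of $\Sigma^{1/2}\Gamma(U^\top U)^{-1/2}$, where $\Gamma$ is a $d\times d$ standard Gaussian matrix. Put $\ell=\log(2n_{\rm tr}/\delta)$. By the Gaussian singular value bounds \cite[Theorem II.13]{davidson}, each of
\[
\|\Gamma\|\le2\sqrt d+\sqrt{2\ell},\qquad\sigma_{\min}(U)\ge\sqrt n-\sqrt d-\sqrt{2\ell}
\]
fails with probability at most $e^{-\ell}$. The first right-hand side is at most $\sqrt{6(d+\ell)}$, and the second is at least $\sqrt n/2$. The error is then at most $\sqrt{24\kappa(d+\ell)/n}\le\nu$. A union bound finishes the proof.\qed

\medskip
\textbf{[Stability]} Since $I\preceq W_t\preceq\lambda I$, we have $L_t^\top W_{t+1}L_t=W_t-I\preceq(1-1/\lambda)W_t$. Iterating gives
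\[
\Psi_{s,t}^\top\Psi_{s,t}\preceq\Psi_{s,t}^\top W_s\Psi_{s,t}\preceq\lambda(1-1/\lambda)^{s-t}I .
\]
For symmetric $S_s$ of norm at most $b$, the matrix $\sum_{s\ge t}\Psi_{s,t}^\top S_s\Psi_{s,t}$ lies between $-bW_t$ and $bW_t$. Applying this to \eqref{eq:P} completes (a).

For (b), note that $\|L_t\|\le\sqrt\lambda$. Hence for every $S$,
\begin{equation}\label{eq:pert}
\|L_t'^\top SL'_t-L_t^\top SL_t\|\le3\sqrt\lambda\,\eta\|S\|.
\end{equation}
With $S=W_{t+1}(L)$ this gives $W_t(L)\succeq\frac12I+L_t'^\top W_{t+1}(L)L'_t$. By backward induction, $W_t(L')\preceq2W_t(L)$. Finally, write $P_t=P^i_t(L,K)$ and $\Delta_t=P^i_t(L',K')-P_t$. Then $\Delta_T=0$ and
\[
\Delta_t=L_t'^\top\Delta_{t+1}L'_t+\big[(K'^i_t)^\top K'^i_t-(K^i_t)^\top K^i_t\big]+\big[L_t'^\top P_{t+1}L'_t-L_t^\top P_{t+1}L_t\big].
\]
By \eqref{eq:pert}, the two brackets have total norm at most $\eta(1+3\sqrt\lambda\|P_{t+1}\|)$. Summing along the $2\lambda$-stable sequence $L'$ proves the claim.\qed

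\section{Proof of Lemma \ref{lem:cert}}\label{app:cert}

\textbf{[Nash certificate]} Implied constants in this proof may depend on $c$. Put $\lambda=\Lambda^c$. Let $L^\circ_t=A_t-\sum_jB^j_tK^j_t$ be the true closed loop, and set
\[
P^{i\circ}_t=P^i_t(L^\circ,K),\qquad E^i_t=K^i_t-(B^i_t)^\top P^{i\circ}_{t+1}L^\circ_t .
\]
For large $c'$, Lemma \ref{lem:stab} shows that $L^\circ$ is $2\lambda$-stable and $P^{i\circ}_t=P^i_t(L,K)+\Os_*(\eta)$. By \eqref{eq:cons}, $\gamma:=\max_{i,t}\|E^i_t\|\lesssim\eta$.

Let team $i$ deviate to $u^i$. Let $x$ be the resulting state, and put $v_t=u^i_t+K^i_tx_t$. Then $x_{t+1}=L^\circ_tx_t+B^i_tv_t+w_{t+1}$. Put $H_t=I+(B^i_t)^\top P^{i\circ}_{t+1}B^i_t\succeq I$, and let $\EE_t$ denote expectation given the past, including $u^i_t$. Expanding with \eqref{eq:P} gives
\[
\|x_t\|^2_{Q^i_t}+\|u^i_t\|^2+\EE_t\|x_{t+1}\|^2_{P^{i\circ}_{t+1}}-\|x_t\|^2_{P^{i\circ}_t}
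=v_t^\top H_tv_t-2v_t^\top E^i_tx_t+\tr(P^{i\circ}_{t+1}\Sigma).
\]
Sum over $t$, take expectations, and subtract the same identity for $v=0$:
\begin{equation}\label{eq:diff}
J^i(u^i,K^{-i})-J^i(K)=\EE\sum_{t=0}^{T-1}\big(v_t^\top H_tv_t-2v_t^\top E^i_tx_t\big).
\end{equation}

For a process $z$ write $|z|^2=\EE\sum_t\|z_t\|^2$. Let $x^\circ$ be the state under $K$ with the same noise, and let $\Psi^\circ$ denote the products of $L^\circ$. Then
\[
|x^\circ|^2=\sum_{t=0}^T\tr\big(W_t(L^\circ)\Sigma\big)\lesssim T,\qquad
x_s-x^\circ_s=\sum_{t<s}\Psi^\circ_{s,t+1}B^i_tv_t .
\]
Lemma \ref{lem:stab}(a) and Young's convolution inequality give $|x-x^\circ|\le g|v|$, where $g=\kappa\sqrt{2\lambda}\sum_{k\ge0}e^{-k/(4\lambda)}\lesssim1$. For large $c'$ we have $\gamma g\le1/4$. The right-hand side of \eqref{eq:diff} is then at least
\[
|v|^2-2\gamma|v|\big(|x^\circ|+g|v|\big)\ge\tfrac12|v|^2-2\gamma|v||x^\circ|\ge-2\gamma^2|x^\circ|^2 .
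\]
Therefore $\Gap(K)\lesssim T\eta^2$.

For the last claim, stack the gains at stage $t$ and subtract \eqref{eq:NE} from the definition of $E^i_t$:
\[
\big[\Phi_t(K_t-K^*_t)\big]_i=E^i_t+(B^i_t)^\top(P^{i\circ}_{t+1}-P^{i*}_{t+1})L^\circ_t .
\]
The matrix $P^{i\circ}_{t+1}$ is a polynomial in $(K_s)_{s>t}$, and these gains lie in a fixed bounded set. Its distance from $P^{i*}_{t+1}$ is thus at most a constant times $\max_{s>t}\|K_s-K^*_s\|$, and is zero for $t=T-1$. If all $\Phi_t$ are invertible, backward induction gives $\|K_t-K^*_t\|\le C\eta$.\qed

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:mf}}\label{app:main}

\textbf{[Sample complexity of LANPG]} Work on the good event. No implied constant in Steps 1--4 depends on $c_2$. We may therefore take $\tau$ smaller than any fixed power of $1/\Lambda$. In particular, $2\kappa\tau\le1/2$.

\textbf{Step 1: admissible sequences are stable.} By \eqref{eq:id} and the definition of $\Gs$, all matrices $X^i_t,K^i_t,L_t$ have norm $\lesssim1$. In an admissible window, \eqref{eq:adm} gives $\sum_{s=r}^{t^+}\|\Psi_{s,r}\|^2\le2\kappa(2\kappa+1)$. Hence $\|\tilde P^i_{t+1}(Z)\|\lesssim1$ and $\|\tilde E^i_t(Z)\|\lesssim1$ for all $Z\in\Ws_t$. Fix $c_1$ so that $\rho\|\tilde E^i_t(Z)\|\le1$. All test gains are then allowed.

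In an admissible sequence, each product of $h$ consecutive matrices $L_s$ has squared norm at most $2\kappa\tau\le1/2$. Cutting longer products into blocks of length $h$ gives
\[
\|W_t(L)\|\le\sum_{j\ge0}2^{-j}\cdot2\kappa(2\kappa+1)\le12\kappa^2 .
\]
So $L$ is $12\kappa^2$-stable, and $\|P^i_t(L,K)\|\lesssim1$ by Lemma \ref{lem:stab}(a). If $Z$ is the window of this sequence at $t$, then
\begin{equation}\label{eq:trunc}
P^i_{t+1}(L,K)-\tilde P^i_{t+1}(Z)=\Psi_{t^+,t+1}^\top\big(P^i_{t^+}(L,K)-Q^i_{t^+}\big)\Psi_{t^+,t+1}=\Os_*(\tau).
\end{equation}
Indeed, the middle factor vanishes if $t^+=T$. Otherwise $\|\Psi_{t^+,t+1}\|^2\le2\kappa e^{-(h-1)/(2\kappa)}\le2\kappa\tau$.

\textbf{Step 2: all footprints are predicted accurately.} For each test,
\[
\big|y_k-[Y^i_t(Z_k)]_{a_kb_k}\big|\le2\nu/\rho+\|B^i_t-\hat B^i_t\|\,\|\tilde E^i_t(Z_k)\|\lesssim\nu .
\]
By \eqref{eq:lin} and \eqref{eq:span}, $[Y^i_t(Z)]_{ab}=\sum_k\mu_k(Z,a,b)[Y^i_t(Z_k)]_{a_kb_k}$. This sum has at most $hd^2+1$ terms, with coefficients in $[-1,1]$. Therefore
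\begin{equation}\label{eq:unif}
\|\hat Y^i_t(Z)-Y^i_t(Z)\|_F\lesssim h\nu=\tau\qquad\text{for all }i,t\text{ and }Z\in\Ws_t .
\end{equation}

\textbf{Step 3: some admissible sequence has small footprints.} We have $\|P^{i*}_{t+1}L^*_t\|\le\kappa^{3/2}$. Round the entries of this matrix towards zero to multiples of $\tau$, and call the result $X^i_t$. Then $X_t\in\Gs$. By \eqref{eq:NE} and \eqref{eq:id}, the plan \eqref{eq:cand} of this sequence satisfies
\[
K^i_t=K^{i*}_t+\Os_*(\tau),\qquad L_t=L^*_t+\Os_*(\tau).
\]
Lemma \ref{lem:stab}(b), applied at $(L^*,K^*)$, shows that $L$ is $2\kappa$-stable and that $P^i_t(L,K)=P^{i*}_t+\Os_*(\tau)$. By Lemma \ref{lem:stab}(a), the sequence is admissible. By \eqref{eq:trunc} and \eqref{eq:NE}, its gradients $\tilde E^i_t$ are $\Os_*(\tau)$, and so are its footprints.

The minimization in Algorithm \ref{alg:main} is therefore over a nonempty set. Applying \eqref{eq:unif} to this sequence and to the minimizer yields
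\begin{equation}\label{eq:small}
Y^i_t(\hat Z_t)=\Os_*(\tau)\qquad\text{for all }i,t.
\end{equation}

\textbf{Step 4: the final gradient step gives a consistent plan.} Now let $X$ be the selected sequence and $(L,K)$ its plan. A small footprint does not imply an equally small gradient, because $\hat B^i_t$ may have small singular values. The final step deals with this. Put
\[
\tilde X^i_t=\tilde P^i_{t+1}(\hat Z_t)L_t,\qquad Y^i_t=Y^i_t(\hat Z_t).
\]
Then $\|\tilde X^i_t\|\lesssim1$, $\hat K^i_t=(\hat B^i_t)^\top\tilde X^i_t$, and $Y^i_t=\hat B^i_t(\hat B^i_t)^\top(X^i_t-\tilde X^i_t)$. By \eqref{eq:small},
\[
(K^i_t)^\top K^i_t-(\hat K^i_t)^\top\hat K^i_t=(\tilde X^i_t)^\top Y^i_t+(Y^i_t)^\top X^i_t=\Os_*(\tau).
\]
Lemma \ref{lem:stab}(b) with $L'=L$, followed by \eqref{eq:trunc}, gives $P^i_{t+1}(L,\hat K)=\tilde P^i_{t+1}(\hat Z_t)+\Os_*(\tau)$. Together with \eqref{eq:id}, this implies
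\[
\hat K^i_t-(B^i_t)^\top P^i_{t+1}(L,\hat K)L_t=\Os_*(\tau).
\]
Moreover,
\[
L_t-A_t+\sum_iB^i_t\hat K^i_t=(\hat A_t-A_t)+\sum_i(B^i_t-\hat B^i_t)\hat K^i_t-\sum_iY^i_t=\Os_*(\tau).
\]
So $(L,\hat K)$ is $\eta$-consistent with $\eta\lesssim\tau$. In addition, $L$ is $12\kappa^2$-stable and $\|\hat K^i_t\|\lesssim1$. Lemma \ref{lem:cert} gives $\Gap(\hat K)\lesssim T\tau^2=\Lambda^{-2c_2}\epsilon$. Choosing $c_2$ large makes the gap at most $\epsilon$. The same lemma gives the bound on the gains.

\textbf{Step 5: counting.} With $c_2$ fixed, $h\lesssim\log(2T/\epsilon)$. There are $n_{\rm tr}\lesssim Th$ trials, each of length $n\lesssim h^2(T/\epsilon)\log(2T/(\epsilon\delta))$. Their product gives the sample bound.

For the running time, $|\Gs|\le(3\kappa^2/\tau)^{Nd^2}$ and $|\Ws_t|\le|\Gs|^h$. The tests for each $i,t$ can be found by comparing at most $(d^2|\Gs|^h)^{hd^2+1}$ Gram determinants. The recursion \eqref{eq:DP} examines at most $T|\Gs|^{2h}$ pairs of windows. Both counts are at most $\exp(\Lambda^c\log^3(2T/\epsilon))$. The regressions cost $\lesssim1$ operations per sample. This proves the theorem.\qed

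\medskip
\textbf{[Finite and infinite teams]} With probability at least $1-2\delta$, Step 4 holds for both components. Its conclusions about the plan do not involve the noise, so Lemma \ref{lem:cert} applies to the covariances $(1-1/M)\Sigma^1$ and $\Sigma^0+\Sigma^1/M$ for all $M\le\infty$ at once.

Consider any deviation of team $i$, possibly one that treats its agents differently. It induces a nonanticipating control in the mean component and in each agent's deviation component. In each of these the other teams still apply their linear gains, and the next noise is independent of the whole past. Team $i$ thus saves at most $\epsilon$ in each. Its cost is the mean cost plus the average of the deviation costs, so it saves at most $2\epsilon$.\qed

\section{Proof of Theorem \ref{thm:pass}}\label{app:pass}

\textbf{[Single backward pass]} Write $G_t=\sum_iB^i_t(B^i_t)^\top P^i_{t+1}$. At the equilibrium, Sylvester's determinant identity gives $\det(I+G_t)=\det\Phi_t\ne0$. For an $\eta_0$-consistent plan, \eqref{eq:cons} gives
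\[
\|(I+G_t)L_t-A_t\|\le(1+N\kappa)\eta_0 .
\]
Suppose $P^i_{t+1}\to P^{i*}_{t+1}$ uniformly over such plans as $\eta_0\to0$, which is trivial for $t=T-1$. Then $L_t\to L^*_t$ by the display, $K_t\to K^*_t$ by \eqref{eq:cons}, and $P^i_t\to P^{i*}_t$ by \eqref{eq:P}, all uniformly. By backward induction and continuity, the strict inequalities \eqref{eq:reg} persist for small $\eta_0$.

Now let the game be $\eta_0$-regular and $\epsilon\le T\eta_0^2$, so that $\tau\le\Lambda^{-c_2}\eta_0$. Work on the good event. Suppose the plan constructed on stages $t+1,\dots,T-1$ is $\eta_0$-consistent. By \eqref{eq:reg}, $\|P^i_{t+1}\|\le\kappa$ and $\|(I+G_t)^{-1}\|\le\kappa$. Thus $\|F^i_t\|\lesssim1$, the gains $\rho F^i_t$ are allowed for large $c_1$, and
\[
\hat G_t=\sum_iB^i_tF^i_t+\Os_*(\tau)=G_t+\Os_*(\tau).
\]
For large $c_2$ it follows that $\|(I+\hat G_t)^{-1}\|\le2\kappa$, so $\|L_t\|,\|K^i_t\|\lesssim1$. The two residuals in \eqref{eq:cons} at stage $t$ equal
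\[
(\hat A_t-A_t)+\Big(\sum_iB^i_tF^i_t-\hat G_t\Big)L_t
\qquad\text{and}\qquad(\hat B^i_t-B^i_t)^\top P^i_{t+1}L_t .
\]
Both are $\Os_*(\tau)$, with constants independent of $t$ and $c_2$. For large $c_2$ their norms are at most $\eta_0$, so the induction continues. The final plan is $\kappa$-stable and $\eta$-consistent with $\eta\lesssim\tau$, and Lemma \ref{lem:cert} gives both guarantees. There are $T(2+Np)$ trials of length $n\lesssim(T/\epsilon)\log(2T/\delta)$, and the computation costs $\lesssim1$ operations per sample.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In (a) and (b) we take $\Sigma=1$. Consider two games that differ only at stage $t$, where their coefficients are $A_t$ and $A'_t$. Let $n_t$ be the expected budget spent at that stage in the first game. By the chain rule, the Kullback--Leibler divergence between the laws of the learner's observations is $(A_t-A'_t)^2n_t/2$. By Pinsker's inequality, their total variation distance satisfies
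\begin{equation}\label{eq:TV}
\mathrm{TV}\le\tfrac12|A_t-A'_t|\sqrt{n_t}.
\end{equation}
We use this in the manner of Assouad and Le Cam \cite{tsybakov}.

\medskip
\textbf{[(a) Optimality of the rate]} Put $k=T/2$ and $a=\sqrt{16\epsilon/k}\le1$. Let $B_t=Q_t=1$. Let $A_t=0$ for odd $t$, and $A_t=a\theta_t$ for even $t<T$, where $\theta\in\{\pm1\}^k$. Then $P^*_t=1$ for odd $t$, while $K^*_t=a\theta_t/2$ and $P^*_t=1+a^2/2$ for even $t<T$. Also $W_t\le1+a^2/4$, so $\kappa=2$ is valid.

Under any profile $\EE x_t^2\ge1$. Identity \eqref{eq:diff}, applied at $K^*$, therefore gives
\[
\Gap(K)\ge2\sum_{t\text{ even}}(K_t-a\theta_t/2)^2 .
\]
Estimate $\theta_t$ by the sign of $K_t$. Each wrong sign adds at least $a^2/2$ to this bound, so an $\epsilon$-NE has at most $k/8$ wrong signs. A learner that succeeds with probability $3/4$ thus makes at most $3k/8$ errors in expectation, for every $\theta$.

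Pair each $\theta$ with the vector obtained by flipping $\theta_t$. By \eqref{eq:TV}, the two probabilities of error at $t$ sum to at least $1-a\sqrt{n_t(\theta)}$. Sum over $t$, use the Cauchy--Schwarz inequality, and average over $\theta$. This gives $3k/8\ge(k-a\sqrt{kn})/2$. Hence $n\ge k/(16a^2)=T^2/(1024\epsilon)$.\qed

\medskip
\textbf{[(b) Exponential cost of the gains]} For $t\le T-2$ let $A_t=4/3$, $B^1_t=B^2_t=1$ and $Q^1_t=Q^2_t=1/324$. For a parameter $\Delta_0\ge0$, let
\[
A_{T-1}=\sqrt{1+4\Delta_0},\quad B^i_{T-1}=0,\quad (Q^1_{T-1},Q^1_T)=(0,\tfrac14),\quad(Q^2_{T-1},Q^2_T)=(\tfrac14,0).
\]
Then $P^{1*}_{T-1}=\frac14+\Delta_0$, $P^{2*}_{T-1}=\frac14$ and $\Phi_{T-1}=I$. For $t\le T-2$, write $p_i=P^{i*}_{t+1}\ge0$. We have $\det\Phi_t=1+p_1+p_2>0$ and
\[
L^*_t=\frac{4/3}{1+p_1+p_2},\qquad K^{i*}_t=p_iL^*_t,\qquad P^{i*}_t=\frac1{324}+(p_i+p_i^2)(L^*_t)^2 .
\]
Let $\Delta_k$ be the difference $P^{1*}-P^{2*}$ at time $T-1-k$, and let $\frac12+\sigma_k$ be the sum. Then $\sigma_0=\Delta_0$ and
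\[
\Delta_{k+1}=\frac{16}{9}\,\frac{\Delta_k}{\frac32+\sigma_k},\qquad
\sigma_{k+1}=\frac89\Big(\frac49-\frac{1-\Delta_k^2}{(\frac32+\sigma_k)^2}\Big).
\]
If $0\le\sigma_k\le\Delta_k\le1/10$, it follows that
\begin{equation}\label{eq:grow}
\Delta_{k+1}\ge\tfrac{10}9\Delta_k,\qquad0\le\sigma_{k+1}\le\tfrac{16}{27}\sigma_k+\tfrac49\Delta_k^2\le\Delta_k\le\Delta_{k+1}.
\end{equation}

The first game has $\Delta_0=0$, and hence $K^{1*}_0=K^{2*}_0$. For the second, use continuity to choose $\Delta_0>0$ with $\max_{k\le T-2}\Delta_k=5\zeta\le1/10$. Then \eqref{eq:grow} applies inductively, so $\Delta_{T-2}=5\zeta$ and $\Delta_0\le5\zeta(9/10)^{T-2}$. In both games $5/6\le L^*_t\le8/9$ for $t\le T-2$. In the second game, therefore, $K^{1*}_0-K^{2*}_0\ge25\zeta/6>4\zeta$. No estimate is within $\zeta$ of both equilibria.

In both games $P^{i*}_t\le0.35$ for $t\ge1$, which gives \eqref{eq:DD}. Also $P^{i*}_0\le1$, $W_{T-1}\le2.4$, and $W_t\le1+\frac{64}{81}W_{t+1}\le5$ for $t\le T-2$. So $\kappa=5$ is valid.

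A successful learner forces $\mathrm{TV}\ge1/2$. The two games differ only in $A_{T-1}$, and by at most $2\Delta_0$. By \eqref{eq:TV}, $n\ge1/(4\Delta_0^2)\ge(10/9)^{2T-4}/(100\zeta^2)$.\qed

\medskip
\textbf{[(c) Computational hardness]} Given a collection of triples in $[m]$, it is NP-complete to decide whether some $k\in\{\pm1\}^m$ is nonconstant on every triple (set splitting \cite{lovasz}). Let $\Fs$ consist of the linear forms $k_j$ for $j\in[m]$, and $k_a+k_b+k_c$ for each triple. The solutions are exactly the real vectors with $f(k)^2=1$ for all $f\in\Fs$.

\emph{The game.} Take $T=3$ and $\Sigma=I$. Each team has its own state coordinate and is active at one stage. At that stage $B^i_t$ is the corresponding unit vector, and at other stages $B^i_t=0$. We use the same letter for a team's input and for the coordinate that records it. There are two more coordinates, $\xi$ and $y$.

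A \emph{pair with target $r$} consists of two teams, with inputs $\alpha$ and $\beta$, that are active at the same stage. Their only state costs are $(\alpha-2\beta-2r)^2$ and $(\beta-2\alpha)^2$ respectively, charged on the next state. Here $r$ is a linear form that does not involve $\alpha$. Including the control costs, and up to terms that the team concerned cannot affect, they minimize the expectations of
\begin{equation}\label{eq:pair}
2(\alpha-\beta-r)^2\qquad\text{and}\qquad2(\beta-\alpha)^2 .
\end{equation}
At stage $2$ there is a pair $(\alpha_j,\beta_j)$ with target $0$ for each $j\in[m]$. No team is active at stage $1$. At stage $0$ there are:
\begin{itemize}
\item for each $f\in\Fs$, a team with input $s_f$ whose only state cost is $f(\alpha_1,\dots,\alpha_m)^2$ at time $3$;
\item for each $f\in\Fs$, a pair with target $s_f+\xi$;
\item a pair $(\alpha_0,\beta_0)$ with target $z-\xi$, where $z=\beta_0+\sum_fs_f$.
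\end{itemize}
The matrix $A_0$ keeps $\xi$, the matrix $A_1$ writes $z$ into $y$, and both set all other coordinates to zero. Finally, $A_2=0$.

Given a profile, let $k_j$ be the coefficient of $y$ in the input $\alpha_j$. All other coordinates of $x_2$ are independent fresh noise. Up to terms that do not depend on the stage-$0$ gains, the cost of team $s_f$ is therefore
\begin{equation}\label{eq:sensor}
\EE\big[s_f^2+f(k)^2z^2\big].
\end{equation}

\emph{A solution gives an equilibrium.} If $k$ is a solution, let $\alpha_j=\beta_j=k_jy$ for $j\in[m]$, $s_f=-\xi$ and $\alpha_0=\beta_0=(1+|\Fs|)\xi$. Let all other inputs vanish. Then $z=\xi$, all targets vanish, and $s_f+f(k)^2z=0$. By \eqref{eq:pair} and \eqref{eq:sensor}, these are the first-order conditions \eqref{eq:NE}. Since $T=3$ and all entries are polynomially bounded, Assumption \ref{asm} holds with $\kappa$ a fixed polynomial in $N$ and $d$.

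\emph{An approximate equilibrium gives a solution.} Suppose $\Gap(K)\le\epsilon=10^{-4}$. The coordinates of $x_0$ are independent with unit variance, so the stage-$0$ objectives split over them. Identify each stage-$0$ input with its coefficient of $\xi$, and consider deviations in this coefficient alone.

By \eqref{eq:pair}, each stage-$0$ target has absolute value at most $2\sqrt{\epsilon/2}$. Thus $|z-1|\le\sqrt{2\epsilon}$ and $|s_f+1|\le\sqrt{2\epsilon}$. Put $q=f(k)^2$. By \eqref{eq:sensor}, team $s_f$ can save $(s_f+qz)^2/(1+q)$, so this quantity is at most $\epsilon$. Hence
\[
|q-1|\le|s_f+qz|+|s_f+1|+q|z-1|\le(1+\sqrt2)\sqrt\epsilon\,(1+q)\le0.025(1+q).
\]
It follows that $0.9<f(k)^2<1.1$ for every $f\in\Fs$. In particular all $|k_j|>0.9$, and a triple with equal signs would have $f(k)^2>7$. So the signs of $k$ form a solution.

To decide set splitting, run the supposed algorithm on this game for its polynomial time bound and check the signs of its output.\qed

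\end{document}
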